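# Following a Dominator Whose Users' Contexts Are Private: Minimax Regret up to Logarithmic Factors in Lipschitz Contextual Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Wang, Xu and Wu let ordinary edge nodes follow the selections of a dominator node, and they also require user contexts to stay private. We determine how much such following can achieve. Contexts are uniform on $[0,1]^d$, items lie in $[0,1]^q$, and mean rewards are Lipschitz. An optimal dominator has served $m$ users. Before serving $n$ users of its own, a follower receives the selected items, their rewards, and one report that is $\varepsilon$-differentially private in the contexts, with $0\le\varepsilon\le1$. We find the follower's minimax regret up to logarithmic factors for all $n$, $m$ and $\varepsilon$, under both central and local privacy. With $\varepsilon=0$ and $m\ge n$, it is $\tilde\Theta(n^{1-1/(d+\min\{d,q\}+2)})$. Following then gives no polynomial gain when $q\le d$, and it replaces $q$ by $d$ otherwise. For $\varepsilon>0$ there is a regime in which combining the report with exploration is polynomially better than using either alone. The matching algorithm explores a random shortlist drawn according to a power of item popularity.**

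***Index Terms*—Edge computing, differential privacy, contextual bandits, dominating set, minimax lower bound.**

## I. Introduction

Edge nodes (ENs) that recommend multimedia items differ widely in how much feedback they see. A well-connected EN can learn a good policy long before its neighbors. Zhou *et al.* [1] exploit this in their algorithm DT-DPTDO: the ENs of a dominating set learn, and every other EN follows the selections of its dominator. Their analysis credits this step with a reduction in regret.

The same work treats user contexts as secrets. This creates a difficulty, because the dominator's selection was made for a different user. A follower that copies it blindly can have linear regret. To do better, the follower must work out which of its own users each selected item suits, and that is the information which privacy withholds.

We therefore ask how much a follower can learn from a dominator's records when their contexts are protected. We allow the follower any policy, make the dominator optimal, and publish its items and rewards exactly. Only the contexts pass through a differentially private (DP) mechanism. We assume uniform contexts in $[0,1]^d$, items in $[0,1]^q$, Lipschitz mean rewards, pure DP with $\varepsilon\le1$, and a release made before the follower starts. Our contributions are the following.

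1) We determine the minimax regret of $n$ recommendations made from $m$ records. Let $\gamma=1$ under central privacy, $\gamma=1/2$ under local privacy, and $M=\varepsilon m^\gamma$. Up to logarithmic factors, the regret per user is
$$
\Delta=\min\Big\{n^{-\frac1{d+q+2}},\ \max\Big\{m^{-\frac1d},\ \min\big\{n^{-\frac1{2d+2}},\ (nM)^{-\frac1{2d+\gamma q+2}},\ M^{-\frac1{d+\gamma q}}\big\}\Big\}\Big\}.\tag{1}
$$

2) We give an algorithm that attains this rate. In each region of contexts, either the noisy report identifies good items, or good items are common enough to be found by sampling. If the dominator is not optimal, the bound per user grows by a constant times the dominator's average regret.

3) We show that no context-free information about the dominator's users reduces the regret below order $n^{1-1/(d+\min\{d,q\}+2)}$. This holds even if the follower knows the distribution of their entire reward profiles.

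Section II reviews earlier work and Section III gives the model. Sections IV and V prove the upper and lower bounds. Section VI evaluates the exponents, and Section VII closes.

## II. Related Works

For a single EN, the minimax regret of *Lipschitz contextual bandits* is $\tilde\Theta(n^{1-1/(d+q+2)})$ [2], [3]. This is the first term of (1). The bounds in [1] involve a near-optimality dimension of the items, whereas ours are worst-case over the Lipschitz class. They limit what following can guarantee on that class, and they do not contradict better bounds on easier instances.

*Following a dominating set* was studied without contexts by Kolla *et al.* [4]. The closest question to ours is that of Jung *et al.* [5], who show that a free rider observing a no-regret learner can have bounded regret. They consider finitely many arms and, in their linear model, one fixed context per agent. In transfer learning for nonparametric bandits, the auxiliary records come with contexts, either exact [6] or locally privatized [7]. Those works also have finitely many arms, so the tradeoff between $d$ and $q$ does not arise.

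In *private bandits*, protecting a context from an observer of its own recommendation can force linear regret [8]. Luu [9] quantifies the cost of visible actions, and Huang *et al.* [10] study user-level privacy across clients. The exponent $(2d+1)/(2d+2)$ is known for a learner whose own observations are locally private [11]. It appears here for a different reason, since our follower sees its own users exactly. Privacy for only part of a record is studied in [12]. We know of no earlier minimax bound for following without contexts in a continuous item space.

We use several known ideas. Random shortlists come from infinitely many-armed bandits [13], and a reference measure on actions is used in [14]. Square roots of popularity appear in cache replication [15]. Lemma 2 adapts the change of measure in [16]. Lemma 3 is the usual calculation behind amplification by sampling [17], and the local case of Lemma 4 follows the argument for advanced composition [18].

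## III. Problem Formulation

### A. System Model

Fix integers $d,q\ge1$. All norms are sup norms, and all constants depend only on $d$ and $q$. Recommending item $i\in[0,1]^q$ at context $c\in[0,1]^d$ yields an independent reward in $[0,1]$. Its law depends only on $(c,i)$, and its mean satisfies
$$|\mu(c,i)-\mu(c',i')|\le\|c-c'\|+\|i-i'\|.$$
Write $V(c)=\max_i\mu(c,i)$. All users have independent uniform contexts.

*Dominator:* The dominator has a log $(c_s,i_s,r_s)_{s\le m}$ of contexts, selections and rewards, where $m\ge1$. The log is independent of the follower's users. Its average regret is
$$\eta=\frac1m\,\mathbb E\sum_{s}\big[V(c_s)-\mu(c_s,i_s)\big].$$
The dominator is *optimal* if it draws each $i_s$ from a fixed distribution $\pi(\cdot\mid c_s)$ on the maximizers of $\mu(c_s,\cdot)$.

*Follower:* The follower receives all pairs $(i_s,r_s)$ and a report $z$. It then serves $n\ge1$ users in sequence. For each it sees the context, recommends an item and observes the reward. It receives nothing else from the dominator, and in particular not the dominator's policy.

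### B. Privacy Model

Let $0\le\varepsilon\le1$. The report is computed from the log in one of two ways.

*1) Central model ($\gamma=1$):* A trusted third party, as in [1], sees the whole log. Changing one context $c_s$, with everything else fixed, changes the probability of any set of reports by a factor of at most $e^\varepsilon$.

*2) Local model ($\gamma=1/2$):* Here $z=(z_1,\dots,z_m)$. Each $z_s$ is generated from $c_s$, the items and rewards, and $z_1,\dots,z_{s-1}$. Its conditional law changes by a factor of at most $e^\varepsilon$ when $c_s$ changes.

A selection can itself reveal something about a context. The definition restricts only the additional leakage through $z$. Publishing the selections exactly makes our lower bounds stronger.

### C. Performance Metric

The follower's regret $R$ is the expected sum of $V(c)-\mu(c,i)$ over its $n$ recommendations. The minimax regret $R^*$ is the infimum over mechanisms and follower policies of the supremum of $R$ over reward laws and optimal dominators.

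Put $L=\log(n+m+1)$ and $M=\varepsilon m^\gamma$, and name the terms of (1):
$$a_0=n^{-\frac1{d+q+2}},\qquad b=m^{-\frac1d},\qquad a_1=n^{-\frac1{2d+2}},$$
$$a_2=(nM)^{-\frac1{2d+\gamma q+2}},\qquad a_3=M^{-\frac1{d+\gamma q}}.$$
When $\varepsilon=0$ we set $a_2=a_3=\infty$. Note that $1/(n+m)\le\Delta\le1$.

For a mesh $h$ with $1/h$ an integer, divide the contexts into $J=h^{-d}$ cubic *cells* and the items into $K=h^{-q}$ cubic *clusters*. Playing cluster $u$ means recommending its center. Define $\kappa=JK^\gamma/M$. Then
$$
\frac{JK}{h^2}=n\Big(\frac{a_0}h\Big)^{d+q+2},\qquad \frac{J^2}{h^2}=n\Big(\frac{a_1}h\Big)^{2d+2},\qquad \frac{J\kappa}{h^2}=n\Big(\frac{a_2}h\Big)^{2d+\gamma q+2},\tag{2}
$$
$$
\kappa=(a_3/h)^{d+\gamma q},\qquad J=m\,(b/h)^d.\tag{3}
$$
These identities explain (1). Searching a list of $k$ items in every cell to accuracy $h$ takes about $Jk/h^2$ users. We will show that, once the log covers every cell, the necessary list size is about $\min\{K,J,\kappa\}$.

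## IV. Proposed Algorithm

### A. Algorithm Description

Let $N_{ju}$ count the records with context in cell $j$ and item in cluster $u$. Put $N_j=\sum_uN_{ju}$ and $N_u=\sum_jN_{ju}$. The *popularity* $N_u$ is public. We ignore clusters with $N_u=0$, except in Step 2 below.

The report gives estimates $\hat N_{ju}$, described in Section IV-B. Let
$$t_u=C_0LN_u^{1-\gamma}/\varepsilon,$$
and call $u$ *certified* in cell $j$ if $\hat N_{ju}\ge2t_u$. We use two distributions on clusters:

- $\nu(u)$ is proportional to $N_u^{1-\gamma}$.
- $\nu_j(u)$ is proportional to $\hat N_{ju}$ on the clusters certified in cell $j$, and zero elsewhere. If none is certified, set $\nu_j=\nu$.

The constant $C_0$ is chosen large, and then $C_1,C_2$ are chosen large relative to it.

**Algorithm 1: Shortlist Following**

1. If $C_1L\Delta>1$, play arbitrarily. Otherwise take $h\in[C_1L\Delta,\,2C_1L\Delta]$ with $1/h$ an integer.
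2. If $\Delta=a_0$, let each list $S_j$ contain all $K$ clusters.
3. Otherwise, if $\Delta=\max\{b,a_1\}$, let $S_j$ consist of $\lceil C_2JL\rceil$ independent draws from the distribution $(N_u/m)_u$.
4. Otherwise, obtain the report.
   - (a) If $12C_0L\kappa\le1$, let $S_j$ be a single draw from $\nu_j$.
   - (b) If not, let $S_j$ consist of $\lceil C_2L\rceil$ independent draws from $\nu_j$ and $\lceil C_2L^2\kappa\rceil$ from $\nu$.
5. In each cell $j$, run a separate copy of UCB1 [19] on $S_j$.

The shortlist is thus drawn by popularity when there is no report, and by its square root under local privacy. Under central privacy it is drawn uniformly from the clusters that were used.

### B. Privacy Analysis

In the central model, the third party adds independent Laplace noise of scale $2/\varepsilon$ to each $N_{ju}$. In the local model, $z_s$ is the indicator vector of the cell of $c_s$, with such noise added to each coordinate. The follower obtains $\hat N_{ju}$ by summing coordinate $j$ over the records in cluster $u$.

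*Theorem 1:* Each report is $\varepsilon$-DP in its model.

*Proof:* Changing one context changes the noiseless table, or the indicator vector, by at most $2$ in $\ell_1$ norm. The Laplace mechanism [20] gives the claim. ■

### C. Regret Analysis

In Steps 3 and 4, let $\mathcal G$ be the event that $N_j\ge m/(2J)$ for every $j$. In Step 4, let $\mathcal G$ also require $|\hat N_{ju}-N_{ju}|\le t_u$ for all $j,u$.

In both steps $h\ge C_1Lb$, so $m/J\ge C_1L$ by (3). A sum of $N$ independent Laplace variables of scale $\beta$ exceeds $x\beta\sqrt N$ in absolute value with probability at most $3e^{-x/2}$. This follows by evaluating its moment generating function at $1/(2\beta\sqrt N)$. Since $JK\le(n+m)^{d+q}$, this bound and the Chernoff bound give $\mathbb P(\mathcal G^c)\le1/(n+m)$.

Define the loss of cluster $u$ in cell $j$ by
$$\lambda_{ju}=\sup_{c\in j}\big[V(c)-\mu(c,\text{center of }u)\big].$$
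Let $\Gamma_j$ be $3h$ plus the average of $V(c_s)-\mu(c_s,i_s)$ over the records in cell $j$. Call $u$ *good* for $j$ if $\lambda_{ju}\le4\Gamma_j$, and let $U_j$ be the set of good clusters.

*Lemma 1:* On $\mathcal G$, every cell $j$ satisfies the following.

(i) $\sum_{u\in U_j}N_u/m\ge3/(8J)$.

(ii) In Step 4, either $\nu_j(U_j)\ge1/12$ or $\nu(U_j)\ge1/(12C_0L\kappa)$.

(iii) In Step 4(a), $\sum_u\nu_j(u)\lambda_{ju}\le6\Gamma_j$.

*Proof:* The function $V$ is 1-Lipschitz. So a record $s$ counted by $N_{ju}$ satisfies $\lambda_{ju}\le V(c_s)-\mu(c_s,i_s)+3h$. Summing over the records in cell $j$ gives
$$\sum_uN_{ju}\lambda_{ju}\le N_j\Gamma_j.\tag{4}$$
By Markov's inequality, good clusters hold at least $3N_j/4$ of these records. As $N_u\ge N_{ju}$, this proves (i).

A certified cluster satisfies $\frac23N_{ju}\le\hat N_{ju}\le2N_{ju}$, and an uncertified one satisfies $N_{ju}\le3t_u$. Hölder's inequality gives
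$$\sum_uN_u^{1-\gamma}\le K^\gamma m^{1-\gamma}=\varepsilon\kappa m/J\le2\varepsilon\kappa N_j.$$
Hence, for every set $U$ of clusters,
$$\sum_{u\in U,\ u\text{ uncertified}}N_{ju}\le3\sum_{u\in U}t_u\le6C_0L\kappa N_j\,\nu(U).\tag{5}$$

If the certified good clusters hold at least $N_j/4$ records, then $\nu_j(U_j)\ge(N_j/6)/(2N_j)=1/12$. Otherwise the uncertified good clusters hold at least $N_j/2$ records, and (5) gives the other alternative in (ii).

In Step 4(a), apply (5) to the set of all clusters. The certified clusters then hold at least $N_j/2$ records, so their estimates sum to at least $N_j/3$. Combining this with $\hat N_{ju}\le2N_{ju}$ and (4) proves (iii). ■

*Theorem 2:* For any dominator with average regret $\eta$, in either privacy model, Algorithm 1 has regret
$$R\le Cn(L\Delta+\eta).$$

*Proof:* If $C_1L\Delta>1$, the claim follows from $R\le n$. Assume otherwise.

Within a cell, the rewards of a fixed cluster are i.i.d. On $k$ such arms, UCB1 has expected regret at most $C\sqrt{kt\log(t+1)}$ after $t$ rounds [19], and zero regret if $k=1$. Suppose all lists have size at most $k$. By Jensen's inequality, the total regret against the best cluster of each list is at most $C\sqrt{kJnL}$.

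This quantity is at most $Cnh$ in each case, because the exponents in (2) are all at least $4$.

- In Step 2, $k=K$ and $h\ge La_0$.
- In Step 3, $k\le CJL$ and $h\ge La_1$.
- In Step 4(a), $k=1$ and there is no such regret.
- In Step 4(b), $k\le CL^2\kappa$ and $h\ge La_2$.

To check the last inequality, note that in Step 4 we have $\Delta=\max\{b,\min\{a_2,a_3\}\}$. If $a_3\le a_2$, then (3) gives $\kappa\le1/(C_1L)$, and Step 4(a) is taken instead.

It remains to bound the loss of the best cluster in each list. In Step 2 this loss is at most $3h$. In Steps 3 and 4(b), on $\mathcal G$, Lemma 1(i) and (ii) show that all lists contain a good cluster, except with probability at most $1/(n+m)$. In Step 4(a), Lemma 1(iii) bounds the expected loss by $6\Gamma_j$. On $\mathcal G$,
$$\frac1J\sum_j\Gamma_j\le3h+\frac2m\sum_s\big[V(c_s)-\mu(c_s,i_s)\big].$$
These losses therefore contribute at most $Cn(h+\eta)$. The exceptional events contribute at most $2n/(n+m)\le2n\Delta$. ■

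## V. Lower Bounds

### A. Hard Instances

Throughout this section, $1/h$ is a power of two and rewards are Bernoulli. Let $\rho(x)$ be the distance from $x$ to the boundary of the cell or cluster containing it. For a $J\times K$ binary matrix $B$ with no zero row, define
$$\mu_B(c,i)=\tfrac12+\tfrac12B_{ju}\min\{\rho(c),\rho(i)\}\qquad\text{for } c\in j,\ i\in u.$$
This function is $\frac12$-Lipschitz in each argument. Call $u$ a *needle* of cell $j$ if $B_{ju}=1$. The center of any needle is optimal throughout the cell.

Call a context *inner* if $\rho(c)\ge h/4$. Inner contexts have probability $2^{-d}$, and recommending outside the needles at one of them costs at least $h/8$. For $0\le x\le h/4$, the Kullback–Leibler (KL) divergence between Bernoulli$(\frac12)$ and Bernoulli$(\frac12+x)$ is at most $h^2/4$ in either direction.

Write $B_{-j}$ for $B$ without row $j$.

*Lemma 2:* Let $B$ be random, and let the follower start with information $W$, where $(B,W)$ is independent of its users. Suppose that, for at least $J/2$ cells $j$, there is an event $G_j$ determined by $(W,B_{-j})$ such that $\mathbb P(G_j)\ge1/2$ and, on $G_j$,
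$$\mathbb P(B_{ju}=1\mid W,B_{-j})\le p\quad\text{for all }u.$$
If $p\le1/8$ and $pnh^2/J\le1/8$, then the regret averaged over $B$ is at least $2^{-d-7}nh$.

*Proof:* Fix such a cell $j$. Condition on a value of $(W,B_{-j})$ in $G_j$ and on the follower's contexts. Let $n_j$ of these contexts lie in cell $j$, of which $n_j^\circ$ are inner.

Let $P$ be the joint law of row $j$ and the follower's interaction. Define $P_0$ in the same way, except that all of the follower's rewards in cell $j$ have mean $1/2$. Under $P_0$ the interaction is independent of row $j$. Each recommendation in cell $j$ therefore lies in a needle with probability at most $p$. The chain rule gives
$$\mathrm{KL}(P_0\|P)\le pn_jh^2/4.$$

By Pinsker's inequality, under $P$ the expected fraction of inner users of cell $j$ who receive a needle is at most $p+h\sqrt{pn_j}$. The regret in the cell is thus at least
$$\frac h8\,n_j^\circ\big(1-p-h\sqrt{pn_j}\big).$$
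Now average over the contexts. We have $\mathbb En_j^\circ=2^{-d}n/J$ and $\mathbb E[n_j^\circ\sqrt{n_j}]\le2^{-d}(n/J)\sqrt{1+n/J}$. Since $ph^2(1+n/J)\le1/4$, the regret in the cell is at least $\frac38\cdot\frac h8\cdot2^{-d}n/J$. Multiply by $\mathbb P(G_j)$ and sum over $j$. ■

### B. Hiding the Needles from the Log

Exact popularities would betray independently placed needles. We prevent this by using half of the context space to equalize them.

Let $\ell=\log(20K)$. Let $k$ be the largest power of two with
$$k\le\frac{\min\{K,J,\kappa\}}{100\,\ell},\tag{6}$$
assuming that the right side is at least $1$. Put $w=k/J$, and divide the clusters into groups of size $k$.

Declare half of the cells *active* and the rest *passive*. Each active cell has one needle in each group, and all these needles are chosen independently and uniformly. In a passive cell, every cluster is a needle. Let $e_u$ be the number of active cells that have $u$ as a needle, and call $B$ *valid* if $we_u\le1$ for all $u$.

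The dominator always selects the center of a needle, so it is optimal.

- In an active cell, it selects a uniformly random needle.
- In a passive cell, it selects $u$ with probability $2(1-we_u)/K$ if $B$ is valid, and uniformly otherwise.

These probabilities sum to one because $\sum_uwe_u=K/2$.

Let $O$ list, for each record, its cluster, its reward, and the position of its context relative to its cell. For valid $B$, cluster $u$ is selected with overall probability
$$\frac{we_u}K+\frac{1-we_u}K=\frac1K.$$
The relative position is uniform, and the mean reward $\frac12+\frac12\rho(c_s)$ depends only on that position. Hence *the law of $O$ is the same for all valid $B$*.

Given $O$ and a valid $B$, the cells of the records are independent. A record in cluster $u$ lies in active cell $j$ with probability $wB_{ju}$, and otherwise in a uniform passive cell. Its law depends only on column $u$. Changing one entry of that column, while preserving validity, changes this law by $w$ in total variation.

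*Lemma 3:* Let $f\ge0$ be a function on a finite set with $\max f\le e^\varepsilon\min f$. If $\alpha$ and $\alpha'$ are distributions at total variation distance at most $w$, then $\mathbb E_{\alpha'}f\le e^{2\varepsilon w}\,\mathbb E_\alpha f$.

*Proof:* We have
$$\mathbb E_{\alpha'}f-\mathbb E_\alpha f\le w(\max f-\min f)\le w(e^\varepsilon-1)\,\mathbb E_\alpha f,$$
and $e^\varepsilon-1\le2\varepsilon$ for $\varepsilon\le1$. ■

*Lemma 4:* Let $W=(O,z)$, where $z$ comes from any mechanism in the given privacy model. Every active cell has an event $G_j$ as in Lemma 2, with $p=2/k$.

*Proof:* Fix an active cell $j$. The event $G_j$ imposes two conditions in the central model and three in the local model.

First, require every column to have at most $J/k-1$ needles in the other active cells. Then $B$ is valid for every choice of row $j$. Each such count is dominated by a binomial variable of mean $J/(2k)$, and $J/k\ge100\ell$. By the Chernoff bound, this condition fails with probability at most $Ke^{-J/(24k)}\le1/10$.

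Second, require $N_u\le\bar N:=2m/K+2\ell$ for all $u$. Given the first condition, $N_u$ is binomial with mean $m/K$, so $\mathbb E\,2^{N_u}\le e^{m/K}$. By Markov's inequality, this condition fails with probability at most $Ke^{-\ell}=1/20$.

From (6) we have $w\le1/(100\ell)$ and $\varepsilon w(m/K)^\gamma=k/\kappa\le1/(100\ell)$. Therefore
$$\varepsilon w\bar N\le0.04\quad\text{if }\gamma=1,\qquad\qquad\varepsilon w\sqrt{\bar N\ell}\le0.04\quad\text{if }\gamma=\tfrac12.\tag{7}$$

*Central model.* Move one needle of row $j$ from $u$ to another cluster $u'$ in its group. This changes the cell distributions of $N_u+N_{u'}$ records, each by $w$ in total variation. Apply Lemma 3 to these records one at a time. Here $f$ is the density of $z$ as a function of that record's cell, averaged over the cells of the other records. By (7), the likelihood of $z$ changes by a factor of at most $e^{4\varepsilon w\bar N}\le2$.

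The prior is uniform, and the law of $O$ does not depend on row $j$. So each of the $k$ positions of the needle has posterior probability at most $2/k$.

*Local model.* Let $f_s^1$ and $f_s^0$ be the densities of $z_s$ given $O$, $B_{-j}$ and the earlier reports, when the cluster of record $s$ is, or is not, a needle of cell $j$. Define
$$\Lambda_u=\prod_{s:\,i_s\in u}\frac{f_s^1(z_s)}{f_s^0(z_s)}.$$
The likelihood of row $j$ is proportional to $\prod_u\Lambda_u^{B_{ju}}$. Within each group, the posterior probability that $u$ is the needle is therefore proportional to $\Lambda_u$.

By Lemma 3, each term of $\log\Lambda_u$ lies in $[-\beta,\beta]$, where $\beta=2\varepsilon w\le1$. Given $B$, $O$ and the earlier reports, the mean of the term is plus or minus a KL divergence between $f_s^1$ and $f_s^0$. Its absolute value is at most $\beta(e^\beta-1)\le2\beta^2$. The Azuma–Hoeffding inequality and (7) give
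$$|\log\Lambda_u|\le2\beta^2\bar N+\beta\sqrt{2\bar N\ell}<\tfrac12\log2,$$
except with probability $2e^{-\ell}$ for each $u$.

The third condition is that this bound holds for all $u$. It is determined by $(W,B_{-j})$ and fails with probability at most $1/10$. Under it, every posterior probability is at most $2/k$.

In both models $\mathbb P(G_j)\ge3/4$. ■

### C. Minimax Regret

*Theorem 3:* For all $n,m\ge1$ and $0\le\varepsilon\le1$, in both privacy models,
$$\frac{n\Delta}{CL}\le R^*\le CLn\Delta.$$

*Proof:* The upper bound is Theorem 2 with $\eta=0$. For the lower bound, write $\Delta=\max\{\Delta',\Delta''\}$, where
$$\Delta'=\min\{a_0,b\},\qquad\Delta''=\min\{a_0,a_1,a_2,a_3\}.$$
We treat the two terms separately.

*The term $\Delta'$.* Choose $h\in(\Delta'/16,\Delta'/8]$. Give each cell one independent uniform needle, and let the dominator select its center. Let $W$ be the entire log, including the contexts; the follower can simulate any report from it.

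Let $G_j$ be the event that no record lies in cell $j$. By (3), $\mathbb P(G_j)\ge1-m/J\ge7/8$. On $G_j$ the needle of cell $j$ is still uniform, so we may take $p=1/K$. We have $K\ge8$, and $JK/h^2\ge8n$ by (2). Lemma 2 gives $R^*\ge n\Delta'/C$.

*The term $\Delta''$.* Let $\omega\ge2$, and choose $h\in(\Delta''/(2\omega),\Delta''/\omega]$. By (2) and (3),
$$\min\{K,J,\kappa\}\ge\omega,\qquad \frac{J\min\{K,J,\kappa\}}{h^2}\ge\omega n.$$
Since $\Delta''\ge1/(nm)$, we have $\ell\le C(L+\log\omega)$. We can therefore take $\omega$ to be a large constant times $L$ and obtain $\omega\ge3200\,\ell$.

Then (6) gives $k\ge16$ and $Jk/h^2\ge16n$. By Lemma 4, the hypotheses of Lemma 2 hold with $p=2/k$. Hence $R^*\ge2^{-d-7}nh\ge n\Delta''/(CL)$. ■

*Remark 1:* Ties among optimal items are not essential. Refine the cells into subcubes $Q$ of side $\xi$, and draw an item $i_Q$ independently for each from the dominator's rule. For $c\in Q$, add
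$$\tfrac12\,\mathrm{dist}(c,\partial Q)\,\big(1-\|i-i_Q\|\big)$$
to $\mu_B(c,i)$. The new function is in our Lipschitz class, and $i_Q$ is its unique maximizer at almost every $c\in Q$. The old and new experiments can be coupled except with probability $m^2\xi^d+(n+m)\xi$, and their regrets differ by at most $n\xi$ when the coupling succeeds. Letting $\xi\to0$ shows that Theorem 3 also holds for instances with an almost everywhere unique optimum.

*Remark 2:* If the contexts are published exactly, the minimax regret is $\tilde\Theta(n\min\{a_0,b\})$. The lower bound is the first half of the proof above. For the upper bound, either use Step 2, or recommend the item of the nearest logged context, which lies at expected distance $O(m^{-1/d})$. The term $b$ does not involve $q$, but $a_2$ and $a_3$ do, so privacy brings back the item dimension. In particular, if $m\le n^{q/(2d+2)}$, then $a_2,a_3\ge a_1$. In that range a report with $\varepsilon=1$ gives the same $\Delta$ as no report.

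### D. Arbitrary Context-Free Information

One might hope to do better by sharing more about each user while still omitting the context. For example, the dominator might share each user's predicted rating of every item. The next theorem rules out a polynomial gain from this.

*Theorem 4:* Let $r=\min\{d,q\}$. Suppose the follower's only side information is the exact law of the random function $\mu(c,\cdot)$ for uniform $c$. For $n\ge n_0(d,q)$, its worst-case regret is at least $n^{1-1/(d+r+2)}/C$.

*Proof:* Let $\zeta\in(0,1)$ be a small constant and put $k=h^{-r}$. Take the largest $h$ for which $n\le\zeta^2Jk/h^2$, so that $h$ is of order $n^{-1/(d+r+2)}$.

Fix $k$ clusters. Let $\sigma$ be a uniformly random map from cells to these clusters that takes each value exactly $J/k$ times. Make $\sigma(j)$ the only needle of cell $j$. The law of $\mu(c,\cdot)$ does not depend on $\sigma$, so the side information reveals nothing about it.

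Let $t=\lceil\zeta/h^2\rceil$. For large $n$ we have $k\ge2$, $n\ge J$ and $t\le2\zeta/h^2$. Moreover $Jt/n\le C/(\zeta k)$, which tends to zero. Call a cell–cluster pair *heavy* once it has received $t$ recommendations. At most $n/t\le\zeta Jk$ pairs become heavy.

Independently of the interaction, choose an ordered pair of cells $(j,j')$ uniformly subject to $\sigma(j)\ne\sigma(j')$. Let $\sigma'$ exchange their needles. Consider the two needle pairs $(j,\sigma(j))$ and $(j',\sigma(j'))$, and the two cross pairs $(j,\sigma(j'))$ and $(j',\sigma(j))$. Stop when one of these four first becomes heavy. Let $A$ be the event that this happens at a needle pair, and $A'$ the event that it happens at a cross pair.

Each cross pair is uniform among the $J(k-1)$ non-needle pairs of the $k$ fixed clusters. Hence $\mathbb P(A')\le2\zeta k/(k-1)\le4\zeta$.

The instances $\sigma$ and $\sigma'$ differ only on the four pairs, which receive at most $4t$ recommendations before stopping. The stopped interactions therefore have KL divergence at most $th^2\le2\zeta$, and total variation distance at most $\sqrt\zeta$.

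The triples $(\sigma,j,j')$ and $(\sigma',j,j')$ have the same law, and the exchange turns needle pairs into cross pairs. Thus $\mathbb P(A)\le\mathbb P(A')+\sqrt\zeta$. It follows that the needle of a uniform cell becomes heavy with probability at most
$$\mathbb P(A)+\mathbb P(A')\le9\sqrt\zeta.$$

Let $n_j$ count the follower's users in cell $j$. Since $n\ge J$, we have $\sum_j\mathbb En_j^2\le2n^2/J$. By the Cauchy–Schwarz inequality, the expected number of recommendations in needles is at most
$$Jt+\sum_j\mathbb E\big[n_j\mathbf 1\{(j,\sigma(j))\text{ becomes heavy}\}\big]\le Jt+n\big(18\sqrt\zeta\big)^{1/2}.$$
For small $\zeta$ and large $n$, this is at most $2^{-d-1}n$. The expected number of inner users is $2^{-d}n$, so the regret is at least $2^{-d-4}nh$. ■

*Remark 3:* Theorem 2 with $\varepsilon=0$ and $m=n$ matches this bound up to a logarithmic factor, using an optimal dominator's selections alone. The lower bound applies to any EN whose side information is of this kind, whatever the network and the dominating set. The experiments in [1] have $d=9$ and $q=6$. For those dimensions, context-free following leaves the worst-case exponent equal to that of an isolated EN.

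## VI. Numerical Values of the Exponents

Table I evaluates (1) and Remark 2; it contains no simulations. Each entry is the exponent $\theta$ for which the minimax regret per user is $\tilde\Theta(n^{-\theta})$, so larger is better.

**TABLE I: Regret Exponents**

| $(d,q)$ | $m$ | No log | $\varepsilon=0$ | Local, $\varepsilon=1$ | Central, $\varepsilon=1$ | Exact contexts |
|---|---|---|---|---|---|---|
| $(9,6)$ | $n$ | $1/17$ | $1/17$ | $3/46$ | $1/13$ | $1/9$ |
| $(9,6)$ | $n^2$ | $1/17$ | $1/17$ | $2/23$ | $2/15$ | $2/9$ |
| $(2,6)$ | $n$ | $1/10$ | $1/6$ | $1/6$ | $1/6$ | $1/2$ |
| $(2,6)$ | $n^2$ | $1/10$ | $1/6$ | $2/9$ | $1/4$ | $1$ |

In the first row, both private exponents come from $a_2$. The central exponent $1/13$ exceeds the $1/17$ of exploration without a report. It also exceeds the $1/15$ given by $a_3$, the rate of using the report without exploration. In the third row, selections help substantially, but a private report adds nothing to the exponent.

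## VII. Conclusion

We have determined, up to logarithmic factors, the minimax regret of following an optimal dominator whose logged contexts are private, for Lipschitz rewards and uniform contexts. Selections alone cap the effective item dimension at the context dimension, and no context-free information improves this exponent. A private report reduces the search in each cell to about $\min\{K,J,\kappa\}$ items, and no mechanism in our two models does polynomially better. Approximate DP, reports requested during play, and rewards smoother than Lipschitz remain open.

## References

[1] P. Zhou, K. Wang, J. Xu, and D. Wu, "Differentially-private and trustworthy online social multimedia big data retrieval in edge computing," *IEEE Trans. Multimedia*, vol. 21, no. 3, 2019.

[2] T. Lu, D. Pál, and M. Pál, "Contextual multi-armed bandits," in *Proc. AISTATS*, 2010.

[3] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

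[4] R. K. Kolla, K. Jagannathan, and A. Gopalan, "Collaborative learning of stochastic bandits over a social network," *IEEE/ACM Trans. Netw.*, vol. 26, no. 4, 2018.

[5] C. Jung, S. Kannan, and N. Lutz, "Quantifying the burden of exploration and the unfairness of free riding," in *Proc. SODA*, 2020.

[6] C. Cai, T. T. Cai, and H. Li, "Transfer learning for contextual multi-armed bandits," *Ann. Statist.*, vol. 52, no. 1, 2024.

[7] Y. Ma, F. Jiang, Z. Zhao, H. Yang, and Y. Yu, "Locally private nonparametric contextual multi-armed bandits," preprint, 2025.

[8] R. Shariff and O. Sheffet, "Differentially private contextual linear bandits," in *Proc. NeurIPS*, 2018.

[9] C. Q. Luu, "The price of joint differential privacy in bandits," arXiv:2612.44592, 2026.

[10] R. Huang *et al.*, "Federated linear contextual bandits with user-level differential privacy," arXiv:2306.05275, 2023.

[11] F. Chen and A. Rakhlin, "Decision making in changing environments: Robustness, query-based learning, and differential privacy," arXiv:2501.14928, 2025.

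[12] Y. Ma, K. Jia, and H. Yang, "Locally private estimation with public features," in *Proc. AISTATS*, 2025.

[13] D. A. Berry, R. W. Chen, A. Zame, D. C. Heath, and L. A. Shepp, "Bandit problems with infinitely many arms," *Ann. Statist.*, vol. 25, no. 5, 1997.

[14] Y. Zhu and P. Mineiro, "Contextual bandits with smooth regret: Efficient learning in continuous action spaces," in *Proc. ICML*, 2022.

[15] E. Cohen and S. Shenker, "Replication strategies in unstructured peer-to-peer networks," in *Proc. SIGCOMM*, 2002.

[16] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[17] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, vol. 40, no. 3, 2011.

[18] C. Dwork, G. N. Rothblum, and S. Vadhan, "Boosting and differential privacy," in *Proc. FOCS*, 2010.

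[19] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Mach. Learn.*, vol. 47, 2002.

[20] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. TCC*, 2006.
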